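# A Sixth-Power Law for Self-Play in Randomly Perturbed Constant-Sum Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play has performance guarantees in constant-sum polymatrix (CSP) games, which are sums of two-player constant-sum games. At distance $\delta$ from this class, the known guarantees degrade linearly in $\delta$. We determine the optimal rate in a smoothed model. A fixed number of players each hold one of $m$ private hands and choose between two actions. An arbitrary CSP base game of bounded norm receives Gaussian noise within the CSP class, followed by a Gaussian residual of size $\delta$ that takes it outside the class.

We prove two results, both with high probability as $m\to\infty$. First, a tuned self-play algorithm that knows the base game finds an $O(\delta^6)$-Nash equilibrium in a number of rounds independent of $m$. Its vulnerability to independently seeded runs can be made arbitrarily small, with no assumption of subgame stability. Second, the exponent is optimal around every such base game. Any procedure that learns about the residual only through the players' expected action values needs a number of rounds linear in $m$ to get below a constant times $\delta^6$.

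## 1 Introduction

An agent trained by self-play sees only copies of itself, yet it is deployed against agents it has never met. In two-player constant-sum games, the minimax theorem makes this safe. No such theorem holds for general multiplayer games, although self-play has produced superhuman multiplayer poker agents (Brown & Sandholm, 2019).

MacQueen & Wright (2023) proposed a structural explanation. In constant-sum polymatrix (CSP) games, the average strategies of no-regret learners approach Nash equilibrium (Cai & Daskalakis, 2011; Cai et al., 2016). MacQueen and Wright show that in an $n$-player game within $\delta$ of a CSP game, the error is at most $2(n+1)\delta$. Under a second condition, subgame stability, they also bound how much utility a player can lose against new agents.

Bounds that are linear in $\delta$ are useful only when the decomposition is nearly exact. We seek to understand how much a departure from the CSP class actually costs self-play, and how much of that cost any algorithm must pay.

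We answer both questions for large games in which the departure is Gaussian and the CSP part is a smoothed version of an arbitrary bounded game. Players have $m$ hands and two actions, and constants depend on $n$ and the bound.

1. A self-play algorithm that knows the unsmoothed game reaches Nash gap $O(\delta^6)$. The average strategies of independent runs agree (Theorem 4.1), although their iterates do not (Corollary 5.3).
2. No procedure that accesses the departure only by playing reaches gap $c\delta^6$ within $c\delta^{13}m$ rounds. This holds even with unlimited computation and full knowledge of the CSP part (Theorem 5.1).

The exponent has a simple source. Suppose that play fluctuates with amplitude $\omega$. Averaging loses something only at hands that move between a pure action and a mixed one. These make up a fraction $\omega$ of all hands and lose $\omega^2$ each. The CSP part only moves utility between players, so this loss must be balanced by the residual, which contributes $\delta^2\omega^2$. Hence $\omega\approx\delta^2$, and the loss is $\omega^3\approx\delta^6$.

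Prior work on games near the CSP class shows that Q-learning approaches a neighborhood of equilibrium (Hussain et al., 2023). Chaotic learning has been studied through decompositions (Cheung & Tao, 2020) and, for particular learning rules in random games, through statistical physics (Galla & Farmer, 2013; Garnier-Brun et al., 2023; Chan & Galla, 2026). Our model follows smoothed analysis (Spielman & Teng, 2004). Smoothed hardness results for equilibria start from specially constructed instances (Boodaghians et al., 2020; Attias et al., 2025), whereas ours holds around every bounded member of an easy class.

Our algorithm is a form of approximate message passing. We analyze it by the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011), which has been extended to non-separable updates (Berthier et al., 2020) and to antisymmetric interactions (Gueddari et al., 2024). Orthogonalizing adaptive queries is also an established route to lower bounds (Montanari & Wu, 2022). Our contribution is the sharp dependence on $\delta$, together with the estimates on CSP equilibria that make it hold for arbitrary bounded base games.

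After defining the model, we present the algorithm and then the lower bound. Full proofs are in the appendix.

## 2 Background

**Notation.** For vectors in $\mathbb R^m$ or $\mathbb R^d$, $\langle v,w\rangle$ is the dot product divided by the dimension. We write $|v|=\langle v,v\rangle^{1/2}$, and $|v|_1$ for the mean absolute value of the coordinates. The ordinary Euclidean and operator norms are $\|\cdot\|$. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

**Games with Private Hands.** Each of $n\ge2$ players is independently dealt a uniform hand from $\{1,\dots,m\}$ and chooses an action in $\{-1,1\}$. A strategy $x_i\in[-1,1]^m$ lists player $i$'s mean action at each hand. Profiles lie in $X=[-1,1]^d$, where $d=nm$. We call the coordinates of player $i$ *block* $i$.

Expected utility has the form $u_i(x)=\langle x_i,F_i(x)\rangle$ plus a term that $i$ does not control. The *action values* $F_i(x)\in\mathbb R^m$ depend only on $x_{-i}$. The *Nash gap* is
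$$\operatorname{gap}(x)=|F(x)|_1-\langle x,F(x)\rangle .$$
It is the gain from best-responding, averaged over players. An $\epsilon$-Nash equilibrium has gap at most $\epsilon$, and a profile with gap $\epsilon$ is an $n\epsilon$-Nash equilibrium.

**Polymatrix Games and Vulnerability.** A game is *CSP* if each player's utility is the sum of their utilities in two-player constant-sum games with the other players. Following MacQueen & Wright (2023), a game is *$\delta$-CSP* if its utilities are uniformly within $\delta$ of those of a CSP game. The *vulnerability* of $x$ for player $i$ against a set $S_{-i}$ of opponent profiles is
$$\operatorname{Vul}_i(x,S_{-i})=u_i(x)-\min_{x'_{-i}\in S_{-i}}u_i(x_i,x'_{-i}).$$

## 3 Perturbed Polymatrix Games

The action values of a CSP game with private hands are affine, with a skew-symmetric linear part. We start from an arbitrary game of this kind.

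**Definition 3.1 (Base game).** A *base game* with bound $L\ge1$ is a pair $(A^0,h)$. Here $A^0\in\mathbb R^{d\times d}$ is skew-symmetric with zero diagonal blocks, $h\in\mathbb R^d$, and $\|A^0\|,|h|\le L$.

**Definition 3.2 (Perturbed game).** Draw the following independently.

- A skew-symmetric matrix $\Gamma$ with zero diagonal blocks, whose blocks $\Gamma_{ij}$, $i<j$, have independent $N(0,1/((n-1)m))$ entries.
- A standard Gaussian vector $g_0\in\mathbb R^d$.
- For each player $i$, an $m\times(m+1)^{n-1}$ standard Gaussian matrix $B_i$.

Let $A=A^0+\Gamma$ and $b=h+g_0$. Define the *residual* by
$$\Phi_i(x)=B_i\varphi_i(x),\qquad \varphi_i(x)=\bigotimes_{j\ne i}\frac{(1,\;x_j/\sqrt m)}{\sqrt2}.$$
For $\delta\in[0,1]$, the *perturbed game* $G$ has
$$F(x)=Ax+b+\delta\Phi(x),\qquad u_i(x)=\langle x_i,F_i(x)\rangle-\langle x_{i-1},b_{i-1}\rangle ,$$
with player indices taken modulo $n$.

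The last term makes $G$ a CSP game when $\delta=0$. Since $L$ is arbitrary, the smoothing $(\Gamma,g_0)$ can be any fixed small fraction of the base game. The residual is neither polymatrix nor constant-sum when $n\ge3$. It puts an independent Gaussian coefficient on every interaction between a player's hand and the hands of any set of opponents. Its covariance is given by
$$\varphi_i(x)\cdot\varphi_i(x')=\prod_{j\ne i}\frac{1+\langle x_j,x_j'\rangle}{2}.\tag{1}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and $L$. *With high probability* means with probability tending to one as $m\to\infty$, uniformly over base games, with the other parameters fixed.

**Proposition 3.3.** *For $\delta>0$, with high probability $G$ is $C\delta$-CSP and is not $c\delta$-CSP.*

Thus $\delta$ is, up to constants, the distance that appears in the linear guarantees.

**Definition 3.4 (Self-play procedure).** In each round, a *self-play procedure* chooses a profile $x^t\in X$ and observes $F(x^t)$. After its last round it outputs any profile. It may be randomized, adaptive and centrally coordinated.

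The definition includes counterfactual regret minimization, multiplicative weights, optimistic methods and fictitious play, when they are run with exact expected values. Population methods are included at one round per evaluated profile. Procedures that read the matrices $B_i$, or differentiate through the opponents' action values, are not included.

## 4 Guarantees via Averaging

Our algorithm keeps two interleaved copies of each player and updates each copy using the play of the other. The base game is handled implicitly. Everything else is learned from play.

**Algorithm 1 (Leapfrog self-play).**

*Input:* $A^0$ and hyperparameters $q,\lambda\in(0,1]^n$, $T_0$, $T$.

1. Set $x^{-1}=0$. Give $x^0_i$ independent uniform entries in $\{\pm\sqrt{q_i}\}$.
2. For $t=0,\dots,T_0+T-1$, play $x^t$ and set $r=F(x^t)-A^0x^t$. Let $x^{t+1}$ be the unique equilibrium of the game on $X$ with utilities
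$$\langle x_i,(A^0x)_i+r_i\rangle-\tfrac{\lambda_i}{2}|x_i-x_i^{t-1}|^2 .$$
3. Return the average $\bar x$ of $x^{T_0+1},\dots,x^{T_0+T}$.

Step 2 solves a known, regularized CSP game and uses no further rounds of $G$. When $A^0=0$, it is the gradient step
$$x_i^{t+1}=\operatorname{clip}\big(x_i^{t-1}+F_i(x^t)/\lambda_i\big),$$
a multiplayer version of alternating gradient play (Bailey et al., 2020).

**Theorem 4.1.** *Let $G$ be a perturbed game with $\delta\in[0,1]$, and fix integers $T,K\ge1$. There are hyperparameters, depending only on the base game, $\delta$ and $T$, for which Algorithm 1 uses at most $T^2$ rounds and has the following property. Run it $K$ times on $G$ with independent starting points. Let $S^\times_{-i}$ be the set of profiles in which each opponent of $i$ takes their strategy from any of the $K$ outputs. With high probability, every output $\bar x$ and player $i$ satisfy*
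$$\operatorname{gap}(\bar x)\le C\big(\delta^6+T^{-1/2}\big),\qquad \operatorname{Vul}_i(\bar x,S_{-i}^\times)\le CT^{-1/2}.$$

The vulnerability bound has no term in $\delta$ and requires no subgame stability. It concerns other runs of the same algorithm. We make no claim against arbitrary opponents, and we do not claim that Algorithm 1 has no regret against an adversary.

**Proof idea.** The right choice of $\lambda$ cancels the effect of a player's past play on their own action values. The iterates then behave like a fixed function of correlated Gaussian vectors. Two iterates of one run are correlated in the same way as iterates of different runs, so the averages agree. The gap of the average is at most the covariance $D$ between actions and action values over time. If $\omega$ is the size of the fluctuations, skew-symmetry gives $D\le 1/T+n\delta^2\omega^2$. The hands that switch between pure and mixed play give $D\ge c\omega^3$.

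## 5 Limits of Self-Play

We next show that no procedure improves the exponent, whatever the base game.

**Theorem 5.1.** *Let $G$ be a perturbed game with $\delta\in(0,1]$. Consider any self-play procedure that is given $A$, $b$ and $\delta$, and uses at most $c\delta^{13}m$ rounds. With high probability, its output satisfies $\operatorname{gap}(x)\ge c\delta^6$. The same holds if $\Gamma$ is omitted from the game.*

**Proof idea.** At some moment, the part of the output's action values that is still unrevealed is Gaussian noise of size $\eta$, a small multiple of $\delta^3$. The output then lies within $O(\eta/\delta)$ of the span of the strategies already played. To have gap much smaller than $\eta^2$, it must correlate with this noise at order $\eta^2$. We show that, near a typical equilibrium of any bounded CSP game, this correlation must come from a component of the noise of size $O(\eta^{4/3})$. The output can therefore achieve only $O(\eta^{7/3}/\delta)$, which is too little.

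Taking $T=\lceil\delta^{-12}\rceil$ in Theorem 4.1 gives the law in our title.

**Corollary 5.2.** *Fix $\delta\in(0,1]$ and any budget between $4\delta^{-24}$ and $c\delta^{13}m$ rounds. For every base game, the smallest gap that a self-play procedure knowing the base game can achieve with high probability in the perturbed game is $\Theta(\delta^6)$.*

The lower bound also shows that the agreement between runs is produced by averaging.

**Corollary 5.3.** *Let $\delta\in(0,1]$, and take $q,\lambda$ from Theorem 4.1. For every fixed $t$, the $t$-th iterates of two independent runs are at distance at least $c\delta^2$ with high probability.*

## 6 Conclusion

We showed that a Gaussian departure of size $\delta$ from a large smoothed CSP game costs self-play a Nash gap of order $\delta^6$. This rate is attainable, and it cannot be improved without a number of rounds that grows with the game. In this model, a rough polymatrix decomposition therefore supports much stronger guarantees than worst-case bounds suggest.

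Our constants depend on $n$ and $L$ and have not been optimized. We do not claim that the residual of poker is random. It remains open whether standard regret minimizers attain the sixth power, and which deterministic residuals behave like Gaussian ones.

## A Preliminaries

### A.1 Gaussian Facts

We use the following standard facts.

- **(G1)** If $\zeta$ is a standard Gaussian vector, then $\operatorname{Var}\psi(\zeta)\le\mathbb E\|\nabla\psi(\zeta)\|^2$ for locally Lipschitz $\psi$. If $\psi$ is $1$-Lipschitz, each tail of $\psi-\mathbb E\psi$ at level $r$ has probability at most $e^{-r^2/2}$ (Boucheron et al., 2013). In particular, the expected Euclidean distance to a set of measure at least $e^{-a}$ is at most $\sqrt{2a}$.
- **(G2)** For a centered Gaussian vector $Z$, $\Pr(|Z_k|\le a_k\ \forall k)\ge\prod_k\Pr(|Z_k|\le a_k)$ (Šidák, 1967).
- **(G3)** An $m\times N$ standard Gaussian matrix with $N\le m$ has norm at most $3\sqrt m$, except with probability $e^{-m/2}$ (Davidson & Szarek, 2001). Hence $\|A\|\le C$ with high probability.
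- **(G4)** Let $z\sim N(h,\Sigma)$ with $\Sigma$ diagonal. Let $s$ be centered, jointly Gaussian with $z$, and uncorrelated with every coordinate except $z_k$. By linear regression,
$$\mathbb E[s\psi(z)]=\operatorname{Cov}(s,z_k)\,\mathbb E[(z_k-h_k)\psi(z)]/\Sigma_{kk}.$$

**Lemma A.1.** *Fix $A$ and the randomness of a procedure that plays $x^1,\dots,x^N$. For each $i$ there are orthonormal vectors $w_{i1},\dots,w_{iN}$ with $\varphi_i(x^t)\in\operatorname{span}(w_{i1},\dots,w_{it})$. The vectors $g_t=(B_iw_{it})_i$, together with $g_0$, are independent standard Gaussians in $\mathbb R^d$. Each $x^t$ is a function of $g_0,\dots,g_{t-1}$.*

*Proof.* Apply Gram–Schmidt to $\varphi_i(x^1),\varphi_i(x^2),\dots$. When a vector lies in the span of its predecessors, append an unused Gaussian column to $B_i$ and let $w_{it}$ be its coordinate vector. The observations before round $t$, and hence $w_{it}$, are determined by $g_0,\dots,g_{t-1}$. Conditionally on these, the matrices $B_i$ remain independent standard Gaussians on the orthogonal complements of the earlier directions. ∎

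For fixed $N$, the law of large numbers then gives
$$|B_i\psi|=(1+o(1))\|\psi\|\quad\text{for all }\psi\in\operatorname{span}\big(\varphi_i(x^1),\dots,\varphi_i(x^N)\big).\tag{2}$$

### A.2 Equilibria of Regularized CSP Games

Let $A$ be skew-symmetric and let $\Lambda\ge0$ be diagonal. Call $y\in X$ a *solution at* $z\in\mathbb R^d$ if
$$W=(A-\Lambda)y+z\quad\text{satisfies}\quad y_kW_k=|W_k|\ \text{ for all }k.$$
Solutions are the fixed points of $y\mapsto\operatorname{clip}(y+W)$, so they exist. We fix a measurable choice $y(z)$. Writing $\Delta$ for differences between two solutions, we have
$$\Delta y_k\,\Delta W_k\ge0\ \text{ for all }k,\qquad\text{and so}\qquad\langle\Delta y,\Lambda\Delta y\rangle\le\langle\Delta y,\Delta z\rangle.\tag{3}$$
If $\Lambda\ge cI$, the solution is therefore unique and $1/c$-Lipschitz in $z$.

**Lemma A.2.** *Suppose $\|A\|,|h|\le L$ and $0\le\Lambda\le I$. Let $z\sim N(h,\Sigma)$, with $\Sigma$ diagonal and $I\le\Sigma\le3I$. The numbers*
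$$\chi(k)=\mathbb E[y_k(z_k-h_k)]/\Sigma_{kk}$$
*lie in $[0,1]$, and their average over each block is at least a constant $c_0=c_0(n,L)>0$.*

*Proof.* The upper bound follows from $|y_k|\le1$. For the lower bounds, write
$$z=z^\circ+se_k+t(\Lambda-A)e_k,$$
where $s\sim N(0,\frac12)$, $t\sim N(0,\frac1{2(L+1)^2})$ and $z^\circ$ are independent Gaussians. This is possible because $\Sigma\ge I$. By (G4), $\chi(k)=2\mathbb E[sy_k]$. By (3), $y_k$ is nondecreasing in $s$, so $\mathbb E[sy_k\mid z^\circ,t]\ge0$.

Since $\mathbb E|W|^2\le C$, at least half of the coordinates in each block have $\mathbb EW_k^2\le C$. For such a $k$, we have $\mathbb E[W_k^2\mid z^\circ]\le 2C$ with probability at least $1/2$. Fix such a $z^\circ$.

For any two values of $(s,t)$,
$$\Delta W-\Delta s\,e_k=(A-\Lambda)(\Delta y-\Delta t\,e_k).$$
Take the dot product with $\Delta y-\Delta t\,e_k$. The right side is nonpositive, and coordinates other than $k$ contribute nonnegative terms on the left. Thus
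$$\Delta(y_k-t)\,\Delta(W_k-s)\le0.\tag{4}$$

Choose a constant $C_1$ so that Chebyshev's inequality gives $\Pr(|W_k-s|>C_1\mid z^\circ)<\Pr(t>3)$. Then $|W_k-s|\le C_1$ holds at some point with $t>3$, where $y_k-t<-2$. It also holds at some point with $t<-3$, where $y_k-t>2$. Comparing with these two points in (4) shows that $|W_k-s|\le C_1$ whenever $|t|\le1$.

For these $t$, we have $y_k=\operatorname{sign}(s)$ when $|s|>C_1$. Pairing $s$ with $-s$ gives
$$\mathbb E[sy_k\mid z^\circ,t]\ge\mathbb E\big[|s|\mathbf 1\{|s|>C_1\}\big]\ge c.$$
Hence $\chi(k)\ge c$ for half of each block. ∎

## B Omitted Proofs

### B.1 Proof of Proposition 3.3

For each pure profile, $\langle x_i,\Phi_i(x)\rangle\sim N(0,1/m)$. A union bound over the $n2^{nm}$ choices of player and profile shows that $G$ is $2\sqrt n\,\delta$-CSP with high probability.

For the converse, consider total utility at $(x_1,x_2,0,\dots,0)$. Its bilinear part is $\delta\,2^{-(n-1)/2}m^{-3/2}x_1^\top Zx_2$, where $Z$ has independent $N(0,2)$ entries. With $x_2=\mathbf 1$ and $x_1=\operatorname{sign}(Z\mathbf 1)$, this is at least $c\delta$ with high probability. The alternating sum of total utility over $(\pm x_1,\pm x_2)$ is therefore at least $4c\delta$. In a $\delta'$-CSP game it is at most $4n\delta'$. ∎

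### B.2 Proof of Theorem 4.1

**Hyperparameters.** For $\rho\in[0,1]^n$, define
$$V_i(\rho)=1+\frac1{n-1}\sum_{j\ne i}\rho_j+\delta^2\prod_{j\ne i}\frac{1+\rho_j}2\ \in[1,3].$$
Take $q\in[0,1]^n$ and $\lambda\in[c_0,1]^n$, and let $\Lambda$ equal $\lambda_i$ on block $i$. Let $f(Y)$ be the solution for $(A^0,\Lambda)$ at $h+Y$, and put
$$W(Y)=(A^0-\Lambda)f(Y)+h+Y.$$
Let $Y$ have independent centered Gaussian coordinates, with variance $V_i(q)$ in block $i$. Set $\chi_j=\mathbb E\langle f_j(Y),Y_j\rangle/V_j(q)$, which lies in $[c_0,1]$ by Lemma A.2. These quantities are continuous in $(q,\lambda)$, so Brouwer's theorem gives a pair with
$$q_j=\mathbb E|f_j(Y)|^2,\qquad\lambda_i=\frac1{n-1}\sum_{j\ne i}\chi_j.\tag{5}$$
We use this pair. By Cauchy–Schwarz, $q_j\ge c_0^2$.

For $0\le\rho\le q$, let $Y,Y'$ be jointly Gaussian copies of this vector. Their coordinate pairs are independent, with covariance $V_i(\rho)$ in block $i$. Define
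$$\Psi_j(\rho)=\mathbb E\langle f_j(Y),f_j(Y')\rangle,\qquad D(\rho)=\tfrac12\mathbb E\langle f(Y)-f(Y'),W(Y)-W(Y')\rangle,$$
$$\omega_i(\rho)^2=V_i(q)-V_i(\rho),\qquad\omega(\rho)=\max_i\omega_i(\rho).$$

The Hermite expansion of $f_j$ writes $\Psi_j$ as a power series with nonnegative coefficients in the ratios $V_i(\rho)/V_i(q)$. So $\Psi$ is nonnegative and nondecreasing, and $\Psi(q)=q$. The sequence $\rho^0=0$, $\rho^{t+1}=\Psi(\rho^t)$ is thus nondecreasing and bounded by $q$. By the pigeonhole principle, we can choose $T_0\in\{0,T,\dots,T^2-T\}$ with
$$\sum_j\big(\rho_j^{T_0+T}-\rho_j^{T_0}\big)\le n/T.\tag{6}$$

Below, $o(1)$ denotes a scalar or vector whose norm $|\cdot|$ tends to zero in probability. Let $x^{r,t}$ be iterate $t$ of run $r$.

**Lemma B.1.** *Over any fixed horizon, the runs can be coupled with centered jointly Gaussian vectors $Y^{r,t}$, independent across coordinates, so that*
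$$x^{r,t}=f(Y^{r,t})+o(1)\quad(t\ge1),$$
$$F(x^{r,t})=A^0x^{r,t}+h+Y^{r,t+1}-\Lambda x^{r,t-1}+o(1)\quad(t\ge0).\tag{7}$$
*In block $i$, each $Y^{r,t}$ has variance $V_i(q)$, and distinct vectors $Y^{r,s},Y^{r',t}$ have covariance $V_i(\rho^{\min(s,t)-1})$. Moreover, $\langle x_j^{r,s},x_j^{r',t}\rangle$ is $q_j+o(1)$ if $(r,s)=(r',t)$, and is $\rho_j^{\min(s,t)}+o(1)$ otherwise.*

*Proof.* List the iterates by time and then by run, as $x^{(1)},x^{(2)},\dots$. The predecessor of $x^{(a)}$ in its run is $x^{(a-K)}$. Let $v_j^1,v_j^2,\dots$ be the Gram–Schmidt sequence of their $j$-th blocks, with respect to $\langle\cdot,\cdot\rangle$.

We first claim that
$$\sqrt{n-1}\,\Gamma_{ij}v_j^a=\gamma_{ij}^a-\sum_{l<a}\langle\gamma_{ji}^l,v_j^a\rangle v_i^l+o(1).\tag{8}$$
Here the $\gamma_{ij}^a\in\mathbb R^m$, $i\ne j$, are standard Gaussians, independent of each other, of the past, and of the vector $g_a$ from Lemma A.1.

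The component along $v_i^l$, $l<a$, follows from $\Gamma_{ij}^\top=-\Gamma_{ji}$ and (8) at step $l$. On the orthogonal complements of the earlier directions, $\Gamma_{ij}$ is conditionally a fresh Gaussian matrix. The fresh parts of $\Gamma_{ij}v_j^a$ and $\Gamma_{ji}v_i^a$ become independent once their components along $v_i^a$ and $v_j^a$ are removed. Filling the $a$ missing directions with auxiliary Gaussians changes each vector by $o(1)$. This proves (8).

Let $Q^j$ be the Gram matrix asserted for block $j$, and let $H^j$ be its lower triangular Cholesky factor. Let $\tilde H^i$ be the Cholesky factor of the matrix with entries $\prod_{j\ne i}(1+Q^j_{al})/2$. The induction below shows that these matrices are positive definite. Define
$$Y_i^{(a+K)}=g_{0,i}+\frac1{\sqrt{n-1}}\sum_{j\ne i}\sum_{l\le a}H^j_{al}\gamma_{ij}^l+\delta\sum_{l\le a}\tilde H^i_{al}g_{l,i}.$$
The coefficients are deterministic, so these vectors are Gaussian with the stated covariances. They are independent of the starting points.

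Suppose (7) holds before step $a$. The update rule and the Lipschitz property of $f$ give $x^{(l)}=f(Y^{(l)})+o(1)$ for $K<l\le a$. By (G1), the Gram matrices of the first $a$ iterates are $Q^j+o(1)$. By (G1) and (G4),
$$\langle\gamma_{ji}^l,x_j^{(a)}\rangle=\chi_jH^i_{a-K,l}/\sqrt{n-1}+o(1),\tag{9}$$
where the right side is $o(1)$ if $a\le K$.

Next we check nondegeneracy. For $a\le K$, we have $H^j_{aa}=\sqrt{q_j}\ge c_0$. For $a>K$, note that $Q^j$ is the exact Gram matrix, under $\mathbb E\langle\cdot,\cdot\rangle$, of the starting points and the vectors $f_j(Y^{(l)})$. In this inner product, $\gamma_{ji}^{a-K}$ is a unit vector orthogonal to the first $a-1$ of them. Its product with the $a$-th is the mean in (9). Hence $H^j_{aa}\ge cH^i_{a-K,a-K}$.

So the leading $a\times a$ part of $Q^j$ is positive definite uniformly in $m$. The same holds for the product matrices, which dominate $2^{1-n}Q^j$ by the Schur product theorem. The actual Gram–Schmidt coefficients of $x_j^{(a)}$ and $\varphi_i(x^{(a)})$ are therefore $H^j_{al}+o(1)$ and $\tilde H^i_{al}+o(1)$.

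For $l'\le l$, independence gives $\langle\gamma_{ji}^l,v_j^{l'}\rangle=o(1)$. Combining the identities (8), we obtain
$$\sqrt{n-1}\,\Gamma_{ij}x_j^{(a)}=\sum_{l\le a}H^j_{al}\gamma^l_{ij}-\sum_{l<a}\langle\gamma_{ji}^l,x_j^{(a)}\rangle v_i^l+o(1).$$
By (9), the last sum is $\chi_jx_i^{(a-K)}/\sqrt{n-1}+o(1)$, where $x^{(a-K)}=0$ for $a\le K$. Divide by $\sqrt{n-1}$, sum over $j\ne i$, and use (5) and Lemma A.1. This gives (7) at step $a$. ∎

**Lemma B.2.** *For $0\le\rho\le q$, we have $D(\rho)\ge c\,\omega(\rho)^3$.*

*Proof.* Fix a coordinate $k$. Let $\tilde y$ have $\tilde y_k=1$ and satisfy the solution conditions in all other coordinates. It depends only on $Y_{-k}$, as does the threshold
$$\vartheta=-\big((A^0-\Lambda)\tilde y+h\big)_k.$$
If $Y_k\ge\vartheta$, then $f(Y)=\tilde y$ and $W_k=Y_k-\vartheta$.

Suppose $Y_k=\vartheta-s$ with $s>0$, and put $v=f(Y)-\tilde y$. Comparing with the solution at $Y_k=\vartheta$, (3) gives $c_0\|v\|^2\le s|v_k|$. If $f_k(Y)>-1$, then $W_k\ge0$, so $s\le(L+1)\|v\|$. Otherwise $|v_k|=2$. In both cases,
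$$1-f_k(Y)\ge c\min(s,1),\qquad\text{and hence}\qquad W_k\le0.\tag{10}$$

Summing the first part of (3) over coordinates other than $k$ gives $c_0\|v_{-k}\|^2\le2L\|v_{-k}\|$. So $\|v\|\le C$, and
$$|\vartheta|\le\big|\big((A^0-\Lambda)f(Y)+h\big)_k\big|+C.$$
Thus $\mathbb E\vartheta^2\le C$ for at least half of the coordinates of each block.

Take such a $k$ in a block with $\omega_i=\omega>0$, and let $\vartheta'$ be its threshold for $Y'$. By Chebyshev's inequality and symmetry, $-C\le\vartheta\le\vartheta'\le C$ with probability at least $1/4$. The pair $(Y_k,Y_k')$ is independent of both thresholds. Given $Y_k$, the variable $Y_k'$ has mean $(1-\omega^2/V_i(q))Y_k$ and variance at least $\omega^2$. Given such thresholds, the event
$$Y_k\in[\vartheta+\omega,\vartheta+2\omega],\qquad Y_k'\le\vartheta-\omega$$
therefore has probability at least $c\omega$. On this event, (10) gives $\Delta f_k\Delta W_k\ge c\omega^2$. All other contributions to $D$ are nonnegative by (3). ∎

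**Bounding $D$.** Skew-symmetry of $A^0$ and (G4) give
$$D(\rho)=\frac1n\sum_i\Big(\chi_i\omega_i^2-\lambda_i\big(q_i-\Psi_i(\rho)\big)\Big).$$
Let $\sigma_i=\frac1{n-1}\sum_{j\ne i}(q_j-\rho_j)$. Then $\sigma_i\le\omega_i^2\le(1+n\delta^2)\sigma_i$. By (5), $\sum_i\chi_i\sigma_i=\sum_i\lambda_i(q_i-\rho_i)$. For $T_0\le t<T_0+T$, it follows from (6) that
$$D(\rho^t)\le\frac1n\sum_i\lambda_i(\rho_i^{t+1}-\rho_i^t)+n\delta^2\omega(\rho^t)^2\le\frac1T+n\delta^2\omega(\rho^t)^2.\tag{11}$$
If $D(\rho^t)>2/T$, then Lemma B.2 gives $c\omega^3\le2n\delta^2\omega^2$, so $\omega\le C\delta^2$. In either case, $D(\rho^t)\le2/T+C\delta^6$.

**The Nash gap.** Fix a run, put $W^t=W(Y^t)$, and let bars denote averages over $T_0<t\le T_0+T$. By (7),
$$F(x^t)=W^t+(Y^{t+1}-Y^t)+\Lambda(x^t-x^{t-1})+o(1).$$
The differences telescope, so $\overline{F(x^t)}=\bar W+O(1/T)+o(1)$.

By Lemma B.1 and (6), the block inner products between distinct iterates in this window are $\rho^{T_0}+O(1/T)+o(1)$. The same holds between an iterate and $\bar x$, and between $\bar x$ and itself. Expanding with (1) gives
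$$\big\|\varphi_i(\bar x)-\overline{\varphi_i(x^t)}\big\|^2\le C/T+o(1).$$
Treat $\bar x$ as one more played profile and apply (2). Then $|F(\bar x)-\bar W|\le CT^{-1/2}+o(1)$.

Since $|W^t|_1=\langle f(Y^t),W^t\rangle$, convexity gives
$$|\bar W|_1-\langle\bar x,\bar W\rangle\le\frac1{2T^2}\sum_{s,t}\langle f(Y^s)-f(Y^t),W^s-W^t\rangle+o(1).$$
By (G1), each term with $s\ne t$ is $2D(\rho^{\min(s,t)-1})+o(1)$. Therefore
$$\operatorname{gap}(\bar x)\le\max_{T_0\le t<T_0+T}D(\rho^t)+CT^{-1/2}+o(1),\tag{12}$$
which proves the first bound.

**Vulnerability.** Let $\bar x,\bar x'$ be the outputs of two runs, and expand $|\bar x_j-\bar x_j'|^2$ using Lemma B.1. All terms with $s\ne t$ cancel, leaving
$$|\bar x_j-\bar x_j'|^2=\frac2{T^2}\sum_t(q_j-\rho_j^t)+o(1)\le\frac2T+o(1).$$
So all $K^n$ profiles assembled from the outputs are within $CT^{-1/2}$ of each other. Treat them as played profiles. The maps $\varphi_i$ are $C$-Lipschitz on $X$, and $\|A\|,|b|\le C$ with high probability. By (2), the utilities of these profiles differ by at most $CT^{-1/2}$. ∎

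### B.3 Proof of Theorem 5.1

Condition on $A$ and on the procedure's randomness. After enlarging $L$, we may assume $\|A\|\le L$. We use nothing else about $\Gamma$. In this section solutions have $\Lambda=0$ unless stated otherwise, and
$$\operatorname{gap}_z(x)=|Ax+z|_1-\langle x,z\rangle .$$
This function is convex in $x$ and $2$-Lipschitz in $z$. It is nonnegative, and vanishes exactly at the solutions at $z$.

Fix $\kappa,\eta\in(0,1]$ and a diagonal matrix $S$ with $0\le S\le I$. For a solution $(y,W)$, define the mixed coordinates and the margins by
$$M=\{k:|y_k|<1\},\qquad\mu_k=1-|y_k|+|W_k|.$$
Let $P$ equal $(\kappa I-A_{MM})^{-1}$ on $M\times M$ and zero elsewhere, so $\|\kappa P\|\le1$. Every $w\in\mathbb R^d$ decomposes as
$$w=(\kappa I-A)p+r,\qquad p=Pw,\tag{13}$$
where $p$ is supported on $M$ and $r$ on its complement. Put $\ell(w)=p+r$, and define the closed, convex, symmetric set
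$$\mathcal K=\{\zeta:\ |\ell_k(S\zeta)|\le\mu_k/(2\eta)\text{ for all }k\}.$$
Informally, $\mathcal K$ contains the perturbations that a linear response can absorb without any hand switching between pure and mixed play. The first bound below is an analogue of the estimate of Wegner (1981).

**Lemma B.3.** *Let $z\sim N(h,\Sigma)$, with $\Sigma\ge I$ diagonal. With probability at least $1/2$, we have $\|P\|_F^2\le Cd/\kappa$, and $\mathcal K$ has standard Gaussian measure at least $\exp(-C\eta d/\sqrt\kappa)$.*

*Proof.* For $\theta\in\mathbb R^d$, put $y=\operatorname{clip}(\theta)$, $W=\theta-y$ and
$$z_\kappa(\theta)=W+(\kappa I-A)y.$$
This parametrizes all solutions with $\Lambda=\kappa I$, so $z_\kappa$ is onto. It is affine on each of $3^d$ cells, with determinant $J_\kappa=\det(\kappa I-A_{MM})\ge0$. For $\kappa>0$ it is one-to-one by (3).

For $z_0$, the images of singular cells and of cell boundaries form a null set. Any other point has finitely many solutions, and hence exactly one by convexity. Let $\pi$ be the density of $z$. Then $J_0\pi(z_0(\theta))$ is the density of $\theta=y+W$, and $J_\kappa\pi(z_\kappa(\theta))$ is also a probability density. Nonnegativity of relative entropy gives
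$$\mathbb E\log\frac{J_\kappa}{J_0}\le\mathbb E\log\frac{\pi(z)}{\pi(z+\kappa y)}\le2\kappa d.$$
Summing over the singular values $s$ of the skew-symmetric matrix $A_{MM}$,
$$\log\frac{J_\kappa}{J_0}=\frac12\sum_s\log\Big(1+\frac{\kappa^2}{s^2}\Big)\ge\frac12\sum_s\frac{\kappa^2}{\kappa^2+s^2}=\frac{\kappa^2}2\|P\|_F^2 .$$
Thus $\mathbb E\|P\|_F^2\le4d/\kappa$. Let $\varsigma_k$ be the Euclidean norm of row $k$ of $\ell=I+((1-\kappa)I+A)P$. It depends only on $M$, and $\mathbb E\sum_k\varsigma_k^2\le Cd/\kappa$.

Now condition on $\theta_{-k}$ and on which of $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$ contains $\theta_k$. Call this information $\mathcal F_k$. It determines $\varsigma_k$. The logarithmic derivative of the conditional density of $\theta_k$ is bounded in absolute value by
$$\Theta_k=|e_k^\top\Sigma^{-1}(z-h)|+|(Ae_k)^\top\Sigma^{-1}(z-h)|,$$
and $\mathbb E\Theta_k^2\le C$. A density on an interval of length at least $2$ is at most $1/2$ plus its total variation. So $\mu_k=\big||\theta_k|-1\big|$ has conditional density at most $1+2\mathbb E[\Theta_k\mid\mathcal F_k]$.

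The function $\psi(u)=-\log\Pr(|N(0,1)|\le u)$ is integrable on $(0,\infty)$. By Cauchy–Schwarz,
$$\mathbb E\sum_k\psi\Big(\frac{\mu_k}{2\eta\varsigma_k}\Big)\le C\eta\,\mathbb E\sum_k\varsigma_k(1+\Theta_k)\le\frac{C\eta d}{\sqrt\kappa}.$$
The variable $\ell_k(S\zeta)$ has standard deviation at most $\varsigma_k$. By (G2), the sum on the left bounds the negative logarithm of the measure of $\mathcal K$. Two applications of Markov's inequality finish the proof. ∎

For a small constant $\beta=\beta(n,L)$, we now set
$$\kappa=\beta^2\delta^2,\qquad\eta=\beta\kappa^{3/2}=\beta^4\delta^3,\qquad\nu=\beta\eta^2.$$
The constants in the next lemma do not depend on $\beta$.

**Lemma B.4.** *Suppose $S$ is the identity on some block. Let $z\sim N(h,\Sigma)$, with $\Sigma$ diagonal and $I\le\Sigma\le2I$. Let $U$ be a random subspace of dimension at most $\nu^2d-1$. Let $\xi=\eta S\zeta$, where $\zeta$ is standard Gaussian and independent of $(z,U)$. If $\beta$ is small and $m$ is large, then with probability at least $1-Ce^{-c\nu^2d}$,*
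$$\operatorname{gap}_{z+\xi}(x)\ge c_1\eta^2\quad\text{for every }x\in X\text{ with }\min_{u\in U}|x-u|\le2^n\eta/\delta.$$

*Proof.* Each event below has the stated probability by (G1).

*Step 1: a small gap requires correlation with $\xi$.* Let $y'$ be the solution at $z+\xi/2$. For every $x\in X$, skew-symmetry gives
$$\operatorname{gap}_{z+\xi}(x)\ge\langle y'-x,Ax+z+\xi\rangle=\langle y'-x,Ay'+z+\xi\rangle\ge\tfrac12\langle y'-x,\xi\rangle.$$
So $\min_x\big(2\operatorname{gap}_{z+\xi}(x)+\langle x,\xi\rangle\big)\ge\langle y',\xi\rangle$. By (G4) and Lemma A.2 applied to $z+\xi/2$,
$$\mathbb E\langle y',\xi\rangle=\frac{\eta^2}{2d}\sum_kS_{kk}^2\chi(k)\ge c_2\eta^2.$$
The minimum is $5$-Lipschitz in each of $z$ and $\xi$. We may therefore assume that
$$2\operatorname{gap}_{z+\xi}(x)+\langle x,\xi\rangle\ge c_2\eta^2-\nu\quad\text{for all }x\in X.\tag{14}$$

*Step 2: isolating a small component of $\xi$.* The points satisfying Lemma B.3 have probability at least $1/2$. So we may assume that one of them, $\hat z$, has $|z-\hat z|\le\nu$. Choose it as a function of $z$, from a fixed countable dense subset of these points. From now on, $y,W,M,P,\mathcal K$ refer to $\hat z$.

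Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Put $w=S\Pi(\zeta)$, decompose $w$ as in (13), and define
$$\tau=S\zeta-w+\kappa p.$$
The maps $\Pi$ and $I-\Pi$ are odd and $1$-Lipschitz. Hence $\tau$ is an odd, $2$-Lipschitz function of $\zeta$. Since $\eta/\sqrt\kappa=\beta\kappa$, Lemma B.3 and (G1) let us assume
$$|\zeta-\Pi(\zeta)|^2\le C\beta\kappa,\qquad|\kappa PS\zeta|^2\le C\kappa,\qquad\text{and so}\qquad|\tau|\le C\sqrt\kappa.\tag{15}$$

Given $(z,U)$, the coefficient of $\tau$ along any Euclidean unit vector has mean zero and variance at most $4$. We may thus assume that the projection of $\tau$ onto $U+\mathbb Ry$ has norm $|\cdot|$ at most $3\nu$. We may also assume $|\langle y,\xi\rangle|\le\nu$.

*Step 3: the correlation must come from $\tau$.* Take $x$ as in the statement, and put
$$v=x-y,\qquad R=\langle v,\xi\rangle,\qquad\hat F=Ax+\hat z+\xi,\qquad\epsilon=\operatorname{gap}_{\hat z+\xi}(x).$$
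Since $\hat F-W=Av+\xi$, we have $R=\langle v,\hat F-W\rangle$. Therefore
$$R+\epsilon=|\hat F|_1-\langle y,\hat F\rangle+\langle y-x,W\rangle\ge\frac1d\sum_{k\in M}\mu_k|\hat F_k|+\frac1d\sum_{k\notin M}\mu_k|v_k|.$$
Because $\Pi(\zeta)\in\mathcal K$, this implies
$$\eta\big(\langle\hat F,p\rangle+\langle v,r\rangle\big)\le(R+\epsilon)/2.\tag{16}$$

By (13), $S\zeta=\tau-Ap+r$. Using skew-symmetry and $\langle W,p\rangle=0$,
$$R/\eta=\langle v,\tau\rangle+\langle\hat F,p\rangle+\langle v,r\rangle-\eta\langle S\zeta,p\rangle.\tag{17}$$
For the first term, split $x$ into its projection onto $U$ and the remainder. This gives
$$\langle v,\tau\rangle\le6\nu+C(\eta/\delta)\sqrt\kappa\le C\beta\eta.$$
For the last term, $\langle w,p\rangle=\kappa|p|^2$, so (15) gives
$$-\langle S\zeta,p\rangle=-\kappa|p|^2-\langle S\zeta-w,p\rangle\le\frac{|S\zeta-w|^2}{4\kappa}\le C\beta.$$
Substituting these bounds and (16) into (17) yields $R\le\epsilon+C\beta\eta^2$.

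Finally, $\epsilon\le\operatorname{gap}_{z+\xi}(x)+2\nu$ and $\langle x,\xi\rangle\le R+\nu$. By (14),
$$3\operatorname{gap}_{z+\xi}(x)\ge(c_2-C\beta)\eta^2.$$
For small $\beta$, we may take $c_1=c_2/6$. ∎

*Proof of Theorem 5.1.* Treat the output $x$ as a final played profile $x^N$, and apply Lemma A.1. Let $a_i\in\mathbb R^N$ be the coordinates of $\varphi_i(x)$ in the basis $(w_{it})_t$. By (1), $2^{-(n-1)/2}\le\|a_i\|\le1$. Moreover, $\operatorname{gap}(x)=\operatorname{gap}_{z(a)}(x)$, where
$$z(a)_i=h_i+g_{0,i}+\delta\sum_{t=1}^Na_{it}g_{t,i}.$$

Let $U_t=\bigoplus_j\operatorname{span}(x_j^1,\dots,x_j^t)$. The tail norm $\|a_{i,>t}\|$ is the distance from $\varphi_i(x)$ to the span of $\varphi_i(x^1),\dots,\varphi_i(x^t)$. For each $j\ne i$, the coordinates of $\varphi_i(x)$ include $2^{-(n-1)/2}x_j/\sqrt m$. Hence
$$\min_{u\in U_t}|x-u|\le2^{(n-1)/2}\max_i\|a_{i,>t}\|.\tag{18}$$

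Take a deterministic net within the set of vectors $a$ satisfying the norm bounds above, with accuracy $\nu$ in each $a_i$ and at most $(3/\nu)^{nN}$ points. Fix a net point $\hat a$. For small $\beta$ we have $\eta/\delta<2^{-(n-1)/2}$. So there are $t\ge1$ and $\alpha\in[0,1]$, depending only on $\hat a$, with
$$\max_i\big(\alpha\hat a_{it}^2+\|\hat a_{i,>t}\|^2\big)=(\eta/\delta)^2.$$
Using auxiliary randomness, write $g_t=\sqrt{1-\alpha}\,g'+\sqrt\alpha\,g''$, with $g',g''$ independent standard Gaussians. Define
$$\xi_i=\delta\Big(\sqrt\alpha\,\hat a_{it}g''_i+\sum_{s>t}\hat a_{is}g_{s,i}\Big),\qquad z=z(\hat a)-\xi.$$
The pair $(z,U_t)$ is a function of $g_0,\dots,g_{t-1},g'$, so it is independent of $\xi$. The laws of $z$ and $\xi$ are as required in Lemma B.4.

Since $\nu=\beta^9\delta^6$, a small enough constant in the round budget ensures
$$N\le c\,\nu^2m/\log(3/\nu)$$
for large $m$, with $c$ as small as needed. Then $\dim U_t\le nN\le\nu^2d-1$. By a union bound, Lemma B.4 holds for all net points at once with high probability.

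Now take a net point within $\nu$ of the realized $a$. For its index $t$, we have $\max_i\|a_{i,>t}\|\le\eta/\delta+\nu\le2\eta/\delta$. By (18), the lemma applies to $x$. By (G3), $|z(a)-z(\hat a)|\le3\nu$. For small $\beta$, we conclude that
$$\operatorname{gap}(x)\ge c_1\eta^2-6\nu\ge\tfrac12c_1\beta^8\delta^6.\qquad∎$$

### B.4 Proof of Corollary 5.3

The proof of (11) and (12) applies to any bounded $T_0$ satisfying (6), and such a $T_0$ exists in $[t,t+T^2]$. Since $\omega(\rho^s)$ is nonincreasing in $s$, the resulting average has gap at most
$$n\delta^2\omega(\rho^t)^2+CT^{-1/2}+o(1).$$
Take $T$ to be a large constant times $\delta^{-12}$. Theorem 5.1 then forces $\omega(\rho^t)^2\ge c\delta^4$ for large $m$. By Lemma B.1,
$$|x^{1,t}-x^{2,t}|^2=\frac2n\sum_j(q_j-\rho_j^t)+o(1)\ge c\,\omega(\rho^t)^2+o(1).\qquad∎$$
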